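# A Short Convergence Proof for Federated Learning with Overlapping Client Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

In cyclic federated learning, a server visits groups of clients in a fixed order, and a client belonging to several groups divides its data among them. Agrawal gave a convergence bound for gradient descent in this setting. It assumes smoothness, the Polyak–Łojasiewicz (PL) inequality, bounded sample gradients and bounded heterogeneity between groups. We prove the bound from one scalar inequality and one completed square, without auxiliary lemmas. For step sizes below an explicit threshold, the proof gives the same contraction factor and a smaller residual. It needs the two boundedness assumptions only at the start of each cycle. This relaxation matters because the original global assumptions force the objective to be constant. That fact also gives a second, four-line proof of the theorem as originally stated.

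## 1 Introduction

Federated learning trains a shared model on data held by many clients [1]. When the clients cannot all transmit together, the server can schedule them in groups. Agrawal's thesis [2] allows these groups to overlap, so that a well-connected client can contribute several times per cycle, each time on a different part of its data. Its main theorem bounds the optimization error in terms of the grouping.

### 1.1 Motivation

The proof in [2] expands a cycle into ordered products of Hessian matrices, then bounds the remainder and its square separately. This takes three lemmas, whose proofs are deferred to a supplement. Yet a cycle would be an exact gradient step if every group computed its gradient at the same point. It should therefore be enough to bound the total change in the group gradients during one cycle.

### 1.2 Contribution

We consider two questions. (Q1) Does that single estimate give the full theorem? (Q2) What is the role of the global bound on the gradients?

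For (Q1), the answer is yes. We obtain the theorem of [2], restated as Theorem 1, from the stronger Theorem 2.

- The proof uses no Hessians, no recursion within a cycle and no second-moment estimate.
- The contraction factor is unchanged, and the residual is quadratic in the step size. The term $V_1$ and the products in $U_1$, both defined below, disappear.
- Smoothness, the PL inequality and a small step size are still required. The gradient and heterogeneity bounds are needed only where cycles begin.

For (Q2), a global gradient bound and the global PL inequality allow only constant objectives. This gives an even shorter proof of Theorem 1, but one that says nothing about the algorithm. Our main proof makes no use of this degeneracy and also covers problems such as full-rank least squares.

## 2 Related Work

Cho et al. [3] analyze cyclic participation with disjoint groups under the PL inequality, and relate it to the incremental gradient method. Agrawal [2] adds overlapping groups and data splitting. We know of no other published proof of that theorem.

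The shortest related arguments we know come from incremental and shuffled gradient methods. Treating a pass as a gradient step with an error is classical; see Bertsekas and Tsitsiklis [4]. Mishchenko et al. [5] and Nguyen et al. [6] combine a descent estimate with a lemma on the sum of squared displacements within a pass. Lu et al. [7] and Cha et al. [8] use the largest displacement instead. From these works we borrow the idea of bounding an error by a fraction of itself. A residual quadratic in the step size is also familiar from them, and Kim et al. [9] give recent upper and lower bounds for fixed orders.

These results do not contain the order-dependent constant of [2]. In addition, the PL bounds in [5, Theorem 4] and [8, Lemma G.1] contract by $1-h\mu/2$ for a pass of total step size $h$, whereas [2] requires $1-h\mu$. Our simplification is to use one unsquared quantity for both the displacement and the descent, and to complete the square around twice the gradient. This removes the separate displacement lemma while keeping the required constant and rate.

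The conflict behind (Q2) is known. Nguyen et al. [10] point it out for strongly convex objectives, and Karimi et al. [11, Section 3] do so for PL objectives. We include a proof and apply it to [2]. Bounding gradients only on a sublevel set, as we do in Section 4.3, follows Ahn et al. [12].

## 3 Methodology

### 3.1 Problem Formulation

There are $M$ clients. Client $m$ holds a finite dataset $\mathcal B_m$, and the loss $\ell(\mathbf w,\xi)$ is differentiable in $\mathbf w\in\mathbb R^d$. The local and global objectives are

$$
F_m(\mathbf w)=\frac1{|\mathcal B_m|}\sum_{\xi\in\mathcal B_m}\ell(\mathbf w,\xi),
\qquad F=\frac1M\sum_{m=1}^M F_m .
$$

Every client belongs to at least one of the groups $\sigma(1),\dots,\sigma(K)$. It partitions its data into nonempty parts $\mathcal B_{m,k}$, one for each group containing it. Let $F_{m,k}$ be the average loss on $\mathcal B_{m,k}$. Table 3.1 lists the remaining notation.

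| Notation | Description |
|---|---|
| $p_{m,k}=\lvert\mathcal B_{m,k}\rvert/\lvert\mathcal B_m\rvert$ | Fraction of client $m$'s data used in group $k$ |
| $f_k=\sum_{m\in\sigma(k)}p_{m,k}F_{m,k}$ | Objective of group $k$ |
| $a_k=\sum_{m\in\sigma(k)}p_{m,k}$ | Weight of group $k$ |
| $N=\sum_k\lvert\sigma(k)\rvert$ | Client activations per cycle |

*Table 3.1: Notation.*

Each client's fractions sum to one, so

$$
\sum_k f_k=MF,\qquad \sum_k a_k=M\le N. \tag{3.1}
$$

### 3.2 Group-Cyclic Updates

Starting from $\mathbf w^{(0,0)}$, cycle $i$ performs the updates

$$
\mathbf w^{(i,k)}=\mathbf w^{(i,k-1)}-\eta\nabla f_k(\mathbf w^{(i,k-1)}),\qquad k=1,\dots,K, \tag{3.2}
$$

and sets $\mathbf w^{(i+1,0)}=\mathbf w^{(i,K)}$.

The pseudocode in [2] leaves the local step unspecified. Equation (3.2) is the recursion analyzed there, as equations (4.7)–(4.9) of that thesis show. It arises when each active client takes a gradient step on $F_{m,k}$ of size $\eta|\sigma(k)|p_{m,k}$ and the server averages the results.

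## 4 Theoretical Analysis of Partial Participation Strategies

### 4.1 Convergence Theorem

The assumptions of [2] are as follows.

**Assumption 1.** Each $F_{m,k}$ is $L$-smooth, meaning that its gradient is $L$-Lipschitz, with $L>0$. For some $C>0$, all samples $\xi$ and all $\mathbf w$,

$$
\|\nabla\ell(\mathbf w,\xi)\|\le C. \tag{4.1}
$$

**Assumption 2.** With $F^*=\min F$, for some $\mu>0$ and all $\mathbf w$,

$$
\tfrac12\|\nabla F(\mathbf w)\|^2\ge\mu\,(F(\mathbf w)-F^*). \tag{4.2}
$$

**Assumption 3.** For some $\alpha\ge0$, all $k$ and all $\mathbf w$,

$$
\Big\|\frac1{|\sigma(k)|}\sum_{m\in\sigma(k)}\nabla F_m(\mathbf w)-\nabla F(\mathbf w)\Big\|\le\alpha. \tag{4.3}
$$

Write $\Delta_i=F(\mathbf w^{(i,0)})-F^*$ and

$$
b_j=C\sum_{m\in\sigma(j)}(1-p_{m,j})+|\sigma(j)|\,\alpha .
$$

**Theorem 1 (Agrawal [2]).** *Under Assumptions 1–3, for all sufficiently small $\eta>0$ and every integer $I\ge0$,*

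$$
\Delta_I\le(1-\eta M\mu)^I\Delta_0+\frac1{M\mu}\Big(\frac{U_1^2}{2}+L\eta^3V_1\Big). \tag{4.4}
$$

*Here, with $P_{jk}=\prod_{l=j+1}^{k-1}(1+\eta La_l)$,*

$$
U_1=L\sum_{1\le j<k\le K}a_kP_{jk}b_j,
$$

$$
V_1=KL^2\sum_{1\le j<k\le K}(k-1)a_k^2P_{jk}^2\Big(2|\sigma(j)|\sum_{m\in\sigma(j)}(1-p_{m,j})^2+4|\sigma(j)|^2\alpha^2\Big).
$$

The statement in [2] uses $K$ for the number of cycles as well as the number of groups, which is the case $I=K$. We prove the following stronger result.

**Theorem 2.** *Suppose each $F_{m,k}$ is $L$-smooth and Assumption 2 holds. Run (3.2) with $0<\eta\le\min\{1/(4LN),\,1/(M\mu)\}$. If (4.1) and (4.3) hold at the points $\mathbf w^{(i,0)}$, $0\le i<I$, then*

$$
\Delta_I\le(1-\eta M\mu)^I\Delta_0+\frac{4\eta^2U^2}{M^2\mu},
\qquad\text{where}\quad U=L\sum_{1\le j<k\le K}a_kb_j. \tag{4.5}
$$

By definition $f_k$ is $La_k$-smooth, so $F$ is $L$-smooth by (3.1). Integrating $\nabla F$ along a segment gives the usual inequality

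$$
|F(y)-F(x)-\langle\nabla F(x),y-x\rangle|\le\tfrac L2\|y-x\|^2. \tag{4.6}
$$

**Proof of Theorem 2.** Fix a cycle $i<I$. Put $x_k=\mathbf w^{(i,k)}$, $g=\nabla F(x_0)$, $h=\eta M$, $\varepsilon=\eta U/M$, and

$$
R=\|g\|+\frac1M\sum_{k=1}^K\|\nabla f_k(x_{k-1})-\nabla f_k(x_0)\|.
$$

*Bounding $R$.* A group's gradient is the sum of its clients' full gradients, less the samples they leave out:

$$
\nabla f_j(x_0)=\sum_{m\in\sigma(j)}\nabla F_m(x_0)-\sum_{m\in\sigma(j)}\frac1{|\mathcal B_m|}\sum_{\xi\in\mathcal B_m\setminus\mathcal B_{m,j}}\nabla\ell(x_0,\xi).
$$

Hence $\|\nabla f_j(x_0)\|\le b_j+|\sigma(j)|\,\|g\|$ by (4.1) and (4.3). The triangle inequality and $M\le N$ now give

$$
\|x_{k-1}-x_0\|\le\eta\sum_{j<k}\|\nabla f_j(x_{j-1})\|\le\eta\Big(\sum_{j<k}b_j+NR\Big).
$$

Since $f_k$ is $La_k$-smooth and $\sum_k a_k=M$,

$$
R\le\|g\|+\frac LM\sum_k a_k\|x_{k-1}-x_0\|\le\|g\|+\varepsilon+\eta LN\,R.
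$$

As $\eta LN\le\frac14$, we conclude that $R\le\frac43(\|g\|+\varepsilon)$.

*Completing the square.* We have $x_K=x_0-hv$ with $v=\frac1M\sum_k\nabla f_k(x_{k-1})$. By (3.1), $g=\frac1M\sum_k\nabla f_k(x_0)$, so $\|2g-v\|\le\|g\|+\|g-v\|\le R$. Using (4.6) and $Lh\le\frac12$,

$$
\begin{aligned}
\frac{\Delta_{i+1}-\Delta_i}{h}
&\le-\langle g,v\rangle+\tfrac14\|v\|^2
=\tfrac14\|2g-v\|^2-\|g\|^2\\
&\le\tfrac49(\|g\|+\varepsilon)^2-\|g\|^2
\le4\varepsilon^2-\tfrac12\|g\|^2 .
\end{aligned}
$$

The two sides of the last inequality differ by $(\|g\|-8\varepsilon)^2/18$. Assumption 2 therefore yields

$$
\Delta_{i+1}\le(1-h\mu)\,\Delta_i+h\mu\cdot\frac{4\varepsilon^2}{\mu}. \tag{4.7}
$$

Since $0<h\mu\le1$, induction gives (4.5). ∎

**Proof of Theorem 1.** Take $\eta\le\min\{1/(4LN),\,1/(M\mu),\,1/8\}$. Every $P_{jk}$ is at least one, so $U\le U_1$. The residual in (4.5) is thus at most $\eta U_1^2/(2M\mu)$. Since $\eta\le1$ and $V_1\ge0$, (4.4) follows. ∎

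This also proves (4.4) with $\eta U_1^2$ in place of $U_1^2$. The last display of the proof in [2] carries that extra factor of $\eta$.

### 4.2 The Global Gradient Bound

When (4.1) is imposed on all of $\mathbb R^d$, as it is in Theorem 1, no analysis of the iterates is needed.

**Proposition 3.** *Under Assumptions 1 and 2, $F$ is constant. Consequently (4.4) holds for every $\eta>0$ and every sequence of iterates.*

**Proof.** By (4.1), $\|\nabla F\|\le C$, so $S=\sup(F-F^*)$ is finite by (4.2). For any $\mathbf w$, take a gradient *ascent* step and apply (4.6) and (4.2):

$$
S\ge F\big(\mathbf w+\tfrac1L\nabla F(\mathbf w)\big)-F^*
\ge F(\mathbf w)-F^*+\frac{\|\nabla F(\mathbf w)\|^2}{2L}
\ge\Big(1+\frac\mu L\Big)(F(\mathbf w)-F^*).
$$

Taking the supremum gives $S\ge(1+\mu/L)S$, so $S=0$. Thus every $\Delta_i$ is zero, and the residual in (4.4) is nonnegative. ∎

This is a complete second proof of Theorem 1, valid under any reading of the local update in [2].

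### 4.3 Impact of Partial Participation Strategies

The hypotheses of Theorem 2 can be checked in advance for nonconstant objectives. Keep smoothness and Assumption 2, and suppose (4.1) and (4.3) hold on the set $\{F-F^*\le D\}$, where $D>0$ and $D\ge\Delta_0$. Choose $\eta$ as in Theorem 2 and small enough that $4\eta^2U^2/(M^2\mu)\le D$. Then (4.7) shows inductively that every cycle starts in this set, so (4.5) holds for all $I$. Finite $C$ and $\alpha$ exist whenever the set is bounded and the losses are continuously differentiable, as in least squares with a design matrix of full column rank.

The strategies in [2] are compared through $U_1$. In the step-size range of Theorem 2 we have $1\le P_{jk}\le e^{\eta LM}\le e^{1/4}$, and hence

$$
U\le U_1\le e^{1/4}U.
$$

So $U_1$ still controls an upper bound on the error under the weaker hypotheses. For disjoint groups of equal size, $a_k=M/K$ and $b_k=\alpha M/K$. The residual in (4.5) is then $(\eta LM\alpha)^2(1-1/K)^2/\mu$, which does not involve $C$.

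## 5 A Worked Example

Take two clients in separate groups, with $F_1(w)=w^2/2+\alpha w$ and $F_2(w)=w^2/2-\alpha w$, where $\alpha>0$. Then $F(w)=w^2/2$, $L=\mu=1$, $M=N=2$ and $U=\alpha$. One cycle maps $w$ to $(1-\eta)^2w+\eta^2\alpha$.

For $0<\eta\le1/8$, the cycle starting points converge to $\eta\alpha/(2-\eta)$. They are therefore bounded, and Theorem 2 applies with residual $\eta^2\alpha^2$. The true limiting error is

$$
\frac{\eta^2\alpha^2}{2(2-\eta)^2}\ge\frac{\eta^2\alpha^2}{8}.
$$

The constant $4$ in (4.5) thus cannot be reduced by more than a factor of eight.

## 6 Conclusion

The convergence theorem for overlapping cyclic groups follows from a bound on the single quantity $R$ and a completed square. For smooth PL objectives and small step sizes, the same argument gives a smaller residual and needs the boundedness assumptions only at cycle starts. It therefore applies to nonconstant objectives, which the original assumptions exclude.

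## 7 Future Scope

Like the theory in [2], Theorem 2 concerns one full local gradient step per activation. The experiments in [2] use shuffled stochastic steps with momentum, and it would be useful to have an equally short analysis of that method. Lower bounds for overlapping groups would also show whether ranking strategies by $U$ reflects their actual errors.
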